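\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A.\arabic{assumption}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{A short proof of improved long time weak convergence\\ for strongly convex mean-field Langevin equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
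\maketitle

\noindent\textbf{Abstract.}
Chen, dos Reis, Stockinger and Wilde bounded the weak error of the Leimkuhler--Matthews method for a one-dimensional mean-field Langevin particle system by $Ke^{-\lambda_0T}h+Kh^{3/2}$, uniformly in the time $T$ and the number of particles. We give a short, self-contained proof, which also improves $h^{3/2}$ to $h^2$. Our assumptions are implied by theirs: $C^7$ potentials with bounded derivatives from order two on, a strongly convex confinement dominating an even convex interaction, initial data with three moments, and test functions whose derivatives of orders one to six have uniformly summable suprema. The proof uses seminorms that sum over all particle indices and an interpolation of the scheme that gives an exact error identity.

We also identify the coefficient of $h$. It contains an exponentially decaying contribution from the first step, which the original theorem omits. A linear example shows that this correction is necessary.

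\section{Introduction}

Consider the one-dimensional mean-field Langevin (MFL) equation
\[
 \dd \bar X_t=-\big(U'(\bar X_t)+V'*\mu_t(\bar X_t)\big)\dd t+\sigma\,\dd \bar W_t,
 \qquad \mu_t=\mathrm{Law}(\bar X_t),
\]
with confining potential $U$, interaction potential $V$ and $\sigma\in\bR$. To sample its stationary law one simulates, for large $N$ and over a long time, the interacting particle system (IPS) in $\bR^N$
\begin{equation}\label{eq:IPS}
 X_t=\xi+\int_0^tB(X_s)\,\dd s+\sigma W_t,
 \qquad B_i(x)=-U'(x_i)-\frac1N\sum_{j=1}^NV'(x_i-x_j).
\end{equation}
For the error due to finite $N$ see, for instance, \cite{BD}. Our subject is the error of the time discretization, which has to be controlled uniformly in $N$ and in time.

\paragraph*{The non-Markovian Euler scheme.}
Let $h>0$, $t_m=mh$, and $\eta_m=W_{t_m}-W_{t_{m-1}}$ for $m\ge1$. Given an initial increment $\eta_0$, the method of Leimkuhler and Matthews \cite{LM} is
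\begin{equation}\label{eq:scheme}
 X^h_{t_{m+1}}=X^h_{t_m}+hB(X^h_{t_m})+\frac\sigma2(\eta_m+\eta_{m+1}),\qquad X^h_0=\xi .
\end{equation}
Its weak error at time $T=Mh$ for a test function $g:\bR^N\to\bR$ is
\[
 \cE_M(g):=\bE g(X_T)-\bE g(X^h_T).
\]
In fixed dimension, Leimkuhler, Matthews and Tretyakov \cite{LMT} showed that the error is of order $h$ for finite $T$ and of order $h^2$ as $T\to\infty$.

\paragraph*{Convergence results for the MFL class.}
Chen, dos Reis, Stockinger and Wilde \cite{CRSW} addressed uniformity in $N$. They take $\eta_0=0$, smooth potentials with $U''\ge\lambda$, $0\le V''\le K_V$ and $\lambda\ge7K_V$, i.i.d.\ initial data in $L^{10}$, and smooth test functions with mean-field scaling. Their main result \cite[Theorem~3.3]{CRSW} reads
\begin{equation}\label{eq:old}
 |\cE_M(g)|\le|C_0(T)|\,h+Kh^{3/2},\qquad |C_0(T)|\le Ke^{-\lambda_0T}+Kh^{1/2},
\end{equation}
with $C_0$ as in \eqref{eq:C0} below and $K,\lambda_0>0$ independent of $h,T,N$. Its conclusion \cite[(1.7)]{CRSW} is
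\begin{equation}\label{eq:oldrate}
 |\cE_M(g)|\le Ke^{-\lambda_0T}h+Kh^{3/2}.
\end{equation}
Whether the missing half order can be recovered is left open in \cite[Remark~6.1]{CRSW}.

We work under Assumptions~\ref{A1} and~\ref{A2}. These are implied by the hypotheses of \cite{CRSW}; in particular, $\kappa:=\lambda-K_V>0$ and initial data in $L^3$ suffice. Theorem~\ref{thm:main} states that, for $h$ below an explicit threshold,
\begin{equation}\label{eq:new}
 \big|\cE_M(g)-\big(C_0(T)+D(T)\big)h\big|\le Kh^2,\qquad
 |C_0(T)|\le KTe^{-\kappa T},\qquad |D(T)|\le Ke^{-\kappa T}.
\end{equation}
This gives \eqref{eq:oldrate} with $h^2$ in place of $h^{3/2}$, and the second inequality of \eqref{eq:old} without the term $h^{1/2}$.

The explicit term $D(T)$ comes from the first step of the scheme, and it cannot be left out: \emph{the first inequality of \eqref{eq:old} is false as printed}. In Section~\ref{sec:example} we give an example with $C_0\equiv0$ and an error of exact order $h$ at every fixed $T$. We prove that inequality with $C_0+D$ in place of $C_0$. We also prove it as printed when $T\ge(2\kappa)^{-1}\log(1/h)$, and for all $T$ when the scheme is started with $\eta_0\sim\mathcal N(0,3hI)$.

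\paragraph*{Methodology and existing literature.}
The outline is the Talay--Tubaro argument \cite{TT} as used in \cite{LMT}: prove a first order bound, apply it to the leading error term, and observe that this term has mean zero at equilibrium. The operator $\Lambda$ in \eqref{eq:Lambda} and its zero mean are due to \cite{LMT}. Three things make the proof shorter than that of \cite{CRSW}.
\begin{itemize}
\item[(i)] \emph{Sums replace index patterns.} Sections 4 and 5 of \cite{CRSW} find the power of $N$ carried by each derivative of the flow and of the Kolmogorov solution, according to which particle indices coincide. We only bound the sum over all indices. This sum factorizes under the chain rule, so one pathwise Gronwall inequality treats all orders (Lemma~\ref{lem:var}).
\item[(ii)] \emph{An identity replaces the Taylor expansions.} The expansion that \cite{CRSW} takes from \cite{LMT} has eight groups of remainders. We interpolate each step so that an exact Dynkin formula holds (Lemma~\ref{lem:interp}). Every remainder is then a product of at most three explicit operators, and one product rule bounds them all.
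\item[(iii)] \emph{The first order bound can be reused.} Our seminorms allow linear growth, so the leading error term is itself a permitted test function. We therefore need neither a strong error estimate nor the regularity of the variation processes in the starting time. This is also why the half order is not lost.
\end{itemize}
No result of \cite{CRSW} or \cite{LMT} is used. Apart from elementary analysis, we rely only on It\^o's formula, Gaussian integration by parts and the classical backward Kolmogorov equation.

The tools have precedents. Summing the influences of all coordinates is the idea of the triple norm for interacting particle systems \cite[Chapter~I]{Lig}. Variations of the particle flow were used in \cite{HHT} to obtain finite time bounds uniform in $N$. Gaussian integration by parts was used for weak errors of non-Markovian equations in \cite{CKL}. The splitting of $X^h_{t_m}$ into $\frac\sigma2\eta_m$ and an independent part appears in \cite{LMT}, and underlies Vilmart's proof of order two by postprocessing \cite{Vil}.

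More recently, Ye, Wang, Lin and Kong \cite{Ye1,Ye2} treated stochastic gradients and potentials that are strongly convex only outside a ball. Their bound \cite[Theorem~2]{Ye2} has the form $C(e^{-\lambda T}h+h^2)$, with constants depending on the dimension. Bounds on the bias of low-dimensional marginals of kinetic samplers, with logarithmic dependence on the dimension, are given in \cite{CCNW}. We know of no earlier proof of the order two uniformly in $N$ in the setting of \cite{CRSW}.

\paragraph*{Scope and further questions.}
Like \cite{CRSW}, we treat scalar particles, convex potentials and smooth test functions. We do not address what remains true, uniformly in $N$, without these restrictions.

\paragraph*{Paper organization.}
Section~\ref{sec:frame} sets up the seminorms and the model, and Section~\ref{sec:main} states the theorem. Sections~\ref{sec:var} and~\ref{sec:decay} bound the derivatives of the flow and of the semigroup. The theorem is proved in Section~\ref{sec:proof}. Section~\ref{sec:example} contains the example, and the appendix proves the moment bounds.

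\section{Framework and numerical scheme}\label{sec:frame}

\subsection{Notation and seminorms}

The letter $K$ and the symbol $\cO$ stand for constants that depend only on $U,V,\sigma$ and the constants in Assumptions~\ref{A1} and~\ref{A2}. They never depend on $N,h,m,M$ or on time.

Let $d\in\{N,2N\}$. For a word $\gamma=(\gamma_1,\dots,\gamma_k)\in\{1,\dots,d\}^k$ put $|\gamma|=k$ and $\partial_\gamma=\partial_{\gamma_1}\cdots\partial_{\gamma_k}$. For a random vector $Y$ in $\bR^d$ put $\|Y\|=\max_i\|Y^i\|_{L^3}$. For continuous $\phi:\bR^d\to\bR$ and $r\in\{0,1,2,3\}$ define
\[
 |\phi|_r:=\sup_{\|Y\|<\infty}\frac{\|\phi(Y)\|_{L^{3/r}}}{(1+\|Y\|)^r},
 \qquad\text{and, if $\phi\in C^n$,}\qquad
 [\phi]_{n,r}:=\sum_{1\le|\gamma|\le n}|\partial_\gamma\phi|_r .
\]
Thus $|\phi|_0=\sup|\phi|$. Taking $Y$ deterministic shows that $|\phi|_r<\infty$ forces polynomial growth of degree at most $r$. H\"older's inequality gives
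\begin{equation}\label{eq:holder}
 |\bE\phi(Y)|\le(1+\|Y\|)^r|\phi|_r,\qquad\text{and for $r\le2$,}\qquad
 |\phi|_{r+1}\le|\phi|_r,\quad |c\,\phi|_{r+1}\le|c|_1|\phi|_r .
\end{equation}
The seminorms of a function on $\bR^N$ do not increase when it is viewed as a function of $(y,z)\in\bR^{2N}$ that depends only on $y$ or only on $z$.

Call an operator $\cD=\sum_{1\le|\gamma|\le2}c_\gamma\partial_\gamma$ \emph{admissible} if each coefficient satisfies $|c_\gamma|_1+[c_\gamma]_{4,1}\le K$. There is no sum over the coefficients in this condition; for instance, the Laplacian $\Delta$ is admissible.

\begin{lemma}\label{lem:op}
If $\cD$ is admissible, $0\le n\le4$ and $0\le r\le2$, then
$|\cD\phi|_{r+1}+[\cD\phi]_{n,r+1}\le K[\phi]_{n+2,r}$.
\end{lemma}

\begin{proof}
By the Leibniz rule and \eqref{eq:holder},
\[
 \sum_{|\alpha|=k}|\partial_\alpha(c\,\psi)|_{r+1}
 \le\sum_{l=0}^k\binom kl\Big(\sum_{|\alpha|=l}|\partial_\alpha c|_1\Big)\Big(\sum_{|\alpha|=k-l}|\partial_\alpha\psi|_r\Big).
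\]
Take $c=c_\gamma$ and $\psi=\partial_\gamma\phi$, and sum over $\gamma$ and $0\le k\le n$.
\end{proof}

\subsection{The particle system}

\begin{assumption}\label{A1}
The potentials $U,V\in C^7(\bR)$ have bounded derivatives of orders $2$ to $7$, and $V$ is even. Moreover $U''\ge\lambda$ and $0\le V''\le K_V$, where $\kappa:=\lambda-K_V>0$.
\end{assumption}

In \eqref{eq:IPS}, $W$ is a Brownian motion in $\bR^N$ independent of $\xi$. Since $B$ is Lipschitz, the equation has a unique solution for each continuous path $W$. Directly from the formula for $B$,
\begin{equation}\label{eq:B}
 -|U''|_0-K_V\le\partial_iB_i\le-\lambda,\qquad
 |\partial_jB_i|\le\frac{K_V}N\quad(j\ne i),\qquad
 |B_i|_1+[B_i]_{6,0}\le K .
\end{equation}
For the last bound, note that $U'$ and $V'$ grow linearly. Also, $V'(x_i-x_j)$ has at most $2^k$ nonzero derivatives of order $k$, so $\sum_{|\gamma|=k}|\partial_\gamma B_i|_0\le|U^{(k+1)}|_0+2^k|V^{(k+1)}|_0$.

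\subsection{The non-Markovian Euler scheme}

We start \eqref{eq:scheme} with $\eta_0=\sqrt\theta\,W'_h$, where $\theta\in[0,3]$ and $W'$ is a Brownian motion independent of $(\xi,W)$. The scheme of \cite{CRSW} is the case $\theta=0$. Throughout,
\begin{equation}\label{eq:h}
 0<h\le\min\big\{1,\ (|U''|_0+K_V)^{-1}\big\}.
\end{equation}

\begin{proposition}\label{prop:mom}
Let Assumption~\ref{A1} hold and $\|\xi\|<\infty$. Then, with $K$ independent of $\xi$,
\[
 \|X^h_{t_m}\|\le e^{-\kappa t_m}\|\xi\|+K\quad(m\ge0),\qquad
 \|X_t\|\le e^{-\kappa t}\|\xi\|+K\quad(t\ge0).
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\section{The weak error expansion}\label{sec:main}

\begin{assumption}\label{A2}
For constants $K_\xi,K_g$ independent of $N$, the initial condition satisfies $\|\xi\|\le K_\xi$, and the test function $g\in C^6(\bR^N)$ satisfies $[g]_{6,0}\le K_g$.
\end{assumption}

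\begin{remark}[On the assumptions]
In \cite[Assumption~H.2]{CRSW} one has $|\partial_\gamma g|_0\le KN^{-p}$ whenever $1\le|\gamma|\le6$ and $\gamma$ has $p$ distinct letters. There are at most $p^kN^p$ such words of length $k$, so $[g]_{6,0}\le K$. The remaining conditions in Assumptions~\ref{A1} and~\ref{A2} are immediate from the hypotheses of \cite[Theorem~3.3]{CRSW}.
\end{remark}

\paragraph*{The Kolmogorov backward equation.}
Write $X_t(x)$ for the solution of \eqref{eq:IPS} started at $x$, and set
\[
 P_tf(x)=\bE f(X_t(x)),\qquad \cL=B\cdot\nabla+\frac{\sigma^2}2\Delta .
\]
We use the following classical fact \cite[Section~5.6]{Fri}, valid for a $C^2$ drift with bounded first and second derivatives. If $f\in C^2$ and its derivatives up to order two grow polynomially, then $(t,x)\mapsto P_tf(x)$ is of class $C^{1,2}$ and
\begin{equation}\label{eq:kolm}
 \partial_tP_tf=\cL P_tf .
\end{equation}
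Put $u_t=P_{T-t}g$ and define
\begin{gather}
 \Lambda f=\frac12\sum_{i}(\cL B_i)\,\partial_if+\frac{\sigma^2}4\sum_{i,j}\partial_jB_i\,\partial_i\partial_jf,\label{eq:Lambda}\\
 C_0(T)=\int_0^T\bE\,\Lambda u_t(X_t)\,\dd t,\qquad
 D(T)=\beta\,\bE\,\Delta u_0(\xi),\qquad \beta=\frac{(3-\theta)\sigma^2}8 .\label{eq:C0}
\end{gather}
The function $\Lambda u_t(x)$ is called $L(t,x)$ in \cite{CRSW}, so $C_0$ is the same as there. The operator $\cL$ is admissible by \eqref{eq:B}. So is $\Lambda$, because Lemma~\ref{lem:op} gives $|\cL B_i|_1+[\cL B_i]_{4,1}\le K[B_i]_{6,0}\le K$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{A1} and~\ref{A2} hold, let $\theta\in[0,3]$, and let $h$ satisfy \eqref{eq:h}. For all $N,M\ge1$ and $T=Mh$,
\begin{gather}
 \big|\bE g(X_T)-\bE g(X^h_T)-\big(C_0(T)+D(T)\big)h\big|\le Kh^2,\label{eq:main1}\\
 |C_0(T)|\le KTe^{-\kappa T},\qquad |D(T)|\le Ke^{-\kappa T},\label{eq:main2}
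\end{gather}
with $K$ independent of $h,T,M$ and $N$. In particular,
\[
 \big|\bE g(X_T)-\bE g(X^h_T)\big|\le Ke^{-\kappa T/2}h+Kh^2 .
\]
\end{theorem}

\begin{remark}[On the first step]
If $T\ge(2\kappa)^{-1}\log(1/h)$, then $|D(T)|h\le Kh^{3/2}$, so \eqref{eq:old} holds as printed. If $\theta=3$, then $D=0$ and \eqref{eq:old} holds for all $T$, with $h^2$ in place of $h^{3/2}$.
\end{remark}

\section{Analysis of the variation processes}\label{sec:var}

For a fixed continuous path $W$, the function $X_t(x)-\sigma W_t$ solves an ordinary differential equation whose right side is $C^6$ in space. Hence $X_t(x)$ is $C^6$ in $x$, and \eqref{eq:IPS} may be differentiated. For $1\le|\gamma|\le6$ and $1\le k\le6$ set
\[
 J^i_\gamma(t)=\sup_{x,W}|\partial_\gamma X^i_t(x)|,\qquad
 a_k(t)=\max_i\sum_{|\gamma|=k}J^i_\gamma(t).
\]
The derivatives of order $k$ solve linear equations with bounded coefficients, forced by derivatives of lower order. So for fixed $N$ each $a_k$ is locally bounded.

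For $|\gamma|=k$ and $f\in C^k$ the chain rule reads
\begin{equation}\label{eq:chain}
 \partial_\gamma\big[f(X_t)\big]=\sum_{\{b_1,\dots,b_l\}}\ \sum_{|\alpha|=l}(\partial_\alpha f)(X_t)\prod_{q=1}^l\partial_{\gamma|b_q}X_t^{\alpha_q}.
\end{equation}
The outer sum is over the partitions of $\{1,\dots,k\}$, and $\gamma|b$ is the subword with positions in $b$. The blocks are disjoint, so summation over $\gamma$ factorizes: for every partition and every $\alpha$,
\begin{equation}\label{eq:factor}
 \sum_{|\gamma|=k}\ \prod_{q=1}^lJ^{\alpha_q}_{\gamma|b_q}(t)\le\prod_{q=1}^la_{|b_q|}(t).
\end{equation}

\begin{lemma}\label{lem:var}
Under Assumption~\ref{A1}, $a_k(t)\le Ke^{-\kappa t}$ for $1\le k\le6$ and $t\ge0$.
\end{lemma}

\begin{proof}
By \eqref{eq:chain} with $f=B_i$,
\[
 \frac{\dd}{\dd t}\partial_\gamma X^i_t=\partial_iB_i(X_t)\,\partial_\gamma X^i_t+\sum_{j\ne i}\partial_jB_i(X_t)\,\partial_\gamma X^j_t+(\text{terms with }l\ge2).
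\]
Apply variation of constants to the first term, using $\partial_iB_i\le-\lambda$. Then take suprema and sum over $\gamma$. By \eqref{eq:B} and \eqref{eq:factor},
\[
 a_k(t)\le e^{-\lambda t}\mathbf 1_{k=1}+\int_0^te^{-\lambda(t-s)}\big(K_Va_k(s)+KR_k(s)\big)\dd s,
 \qquad R_k=\sum_{\{b_1,\dots,b_l\},\ l\ge2}\ \prod_{q=1}^la_{|b_q|}.
\]
Gronwall's inequality for $e^{\lambda t}a_k(t)$ gives
\[
 a_k(t)\le e^{-\kappa t}\mathbf 1_{k=1}+K\int_0^te^{-\kappa(t-s)}R_k(s)\,\dd s .
\]
We have $R_1=0$. For $k\ge2$, every product in $R_k$ has at least two factors, all of order less than $k$. By induction $R_k(s)\le Ke^{-2\kappa s}$, and the claim follows.
\end{proof}

\section{Decay estimates for the Kolmogorov backward equation}\label{sec:decay}

\begin{lemma}\label{lem:decay}
Let Assumption~\ref{A1} hold, $1\le n\le6$ and $r\in\{0,1\}$. If $[f]_{n,r}<\infty$, then $P_tf\in C^n$ and
\[
 [P_tf]_{n,r}\le Ke^{-\kappa t}[f]_{n,r}\qquad(t\ge0).
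\]
\end{lemma}

\begin{proof}
For $Y$ independent of $W$, Jensen's inequality and Proposition~\ref{prop:mom} give
\[
 \|P_t\phi(Y)\|_{L^{3/r}}\le\|\phi(X_t(Y))\|_{L^{3/r}}\le K(1+\|Y\|)^r|\phi|_r .
\]
Thus $|P_t\phi|_r\le K|\phi|_r$. The derivatives of $f$ grow at most linearly and those of the flow are bounded, so we may differentiate $P_tf$ under the expectation. By \eqref{eq:chain} and the preceding bound with $\phi=|\partial_\alpha f|$,
\[
 |\partial_\gamma P_tf|_r\le K\sum_{\{b_1,\dots,b_l\}}\ \sum_{|\alpha|=l}|\partial_\alpha f|_r\prod_{q=1}^lJ^{\alpha_q}_{\gamma|b_q}(t).
\]
Sum over $\gamma$, and use \eqref{eq:factor} and Lemma~\ref{lem:var}.
\end{proof}

\section{Analysis of the weak error}\label{sec:proof}

The hypotheses of Theorem~\ref{thm:main} are in force throughout this section.

\subsection{An exact error identity}

Fix a step $m$. We join $Y_0=X^h_{t_m}$ to $Y_h=X^h_{t_{m+1}}$ by setting, for $0\le s\le h$,
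\[
 Y_s=Y_0+sB(Y_0)+\frac\sigma2\times
 \begin{cases}
 \sqrt\theta\,W'_s+W_s,& m=0,\\[2pt]
 \frac sh\,\eta_m+W_{t_m+2s-s^2/h}-W_{t_m},& m\ge1 .
 \end{cases}
\]
By Proposition~\ref{prop:mom}, $\|(Y_0,Y_s)\|\le K$. On functions of $(y,z)\in\bR^{2N}$ define $\cG=\sum_{i,j}\partial_jB_i(y)\,\partial_{z_i}\partial_{z_j}$ and
\[
 \cA_s=B(y)\cdot\nabla_z+\frac{\sigma^2}2\Delta_z+
 \begin{cases}
 -\beta\Delta_z,& m=0,\\[2pt]
 \frac{\sigma^2}4\big(\nabla_y\cdot\nabla_z+s\,\cG\big),& m\ge1 .
 \end{cases}
\]
The operator $\cA_s$ is affine in $s$, and both $\cA_s$ and $\partial_s\cA_s$ are admissible by \eqref{eq:B}. The clock $2s-s^2/h$ is chosen so that, for $m\ge1$, the Laplacian in the next lemma has the same coefficient as in $\cL$.

\begin{lemma}\label{lem:interp}
Let $\phi\in C^{1,2}([0,h]\times\bR^{2N})$. Suppose that $\phi$, $\partial_s\phi$ and the first two space derivatives of $\phi$ grow at most quadratically, uniformly in $s$. Then
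\[
 \frac{\dd}{\dd s}\bE\,\phi(s,Y_0,Y_s)=\bE\,(\partial_s+\cA_s)\phi(s,Y_0,Y_s).
\]
\end{lemma}

\begin{proof}
Let $x=\xi$ if $m=0$, and $x=Y_0-\frac\sigma2\eta_m$ if $m\ge1$. In both cases $x$ is independent of the Brownian increments in the definition of $Y$. It suffices to treat deterministic $x$: all terms grow at most cubically in $x$, so the result can be averaged over $x\in L^3$.

For $m=0$ the claim is It\^o's formula, since $\frac{\sigma^2}2-\beta=\frac{(1+\theta)\sigma^2}8$. For $m\ge1$, It\^o's formula given $\eta_m$ shows that the left side equals
\begin{equation}\label{eq:ito}
 \bE\Big[\partial_s\phi+B(Y_0)\cdot\nabla_z\phi+\frac{\sigma^2}4\Big(1-\frac sh\Big)\Delta_z\phi+\frac\sigma{2h}\,\eta_m\cdot\nabla_z\phi\Big].
\end{equation}
Since $Y_0=x+\frac\sigma2\eta_m$,
\[
 \frac{\partial Y_0^i}{\partial\eta_m^j}=\frac\sigma2\delta_{ij},\qquad
 \frac{\partial Y_s^i}{\partial\eta_m^j}=\frac\sigma2\Big(\Big(1+\frac sh\Big)\delta_{ij}+s\,\partial_jB_i(Y_0)\Big).
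\]
Gaussian integration by parts, $\bE[\eta^j_mF(\eta_m)]=h\,\bE[\partial_jF(\eta_m)]$, therefore gives
\[
 \frac\sigma{2h}\bE\big[\eta_m\cdot\nabla_z\phi\big]
 =\frac{\sigma^2}4\bE\Big[\nabla_y\cdot\nabla_z\phi+\Big(1+\frac sh\Big)\Delta_z\phi+s\,\cG\phi\Big].
\]
Insert this in \eqref{eq:ito}.
\end{proof}

Regard a function $f$ on $\bR^N$ as a function of $z$, let $\cL$ act in $z$, and define the defect of step $m$ by
\[
 e_m(s,f)=\bE\big[(\cL-\cA_s)f\,(Y_0,Y_s)\big].
\]
Suppose that $[f]_{4,1}<\infty$. By Lemma~\ref{lem:decay} and \eqref{eq:kolm}, Lemma~\ref{lem:interp} applies to $\phi=P_{T-t_m-s}f(z)$, and $\partial_s\phi=-\cL\phi$. Integrating over $s$ and summing over the steps, we obtain
\begin{equation}\label{eq:identity}
 \cE_M(f)=\bE P_Tf(\xi)-\bE f(X^h_T)=\sum_{m=0}^{M-1}\int_0^he_m\big(s,P_{T-t_m-s}f\big)\,\dd s .
\end{equation}

\subsection{Estimates for one step}

\begin{lemma}\label{lem:step}
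For $0\le s\le h$ and $m\ge1$, whenever the right side is finite,
\begin{align}
 |e_0(s,f)-\beta\,\bE\Delta f(\xi)|+|e_m(s,f)|&\le Kh\,[f]_{4,1},\label{eq:step1}\\
 |e_m(s,f)-2s\,\bE\Lambda f(X^h_{t_m})|&\le Kh^2[f]_{6,0}.\label{eq:step2}
\end{align}
\end{lemma}

\begin{proof}
Consider any step $m\ge0$ and let $\phi=(\cL-\cA_s)f$. For $k\le2$, the function $(\partial_s+\cA_s)^k\phi$ is a sum of a bounded number of terms. Each is a product of between $1$ and $k+1$ admissible operators applied to $f$. We apply Lemma~\ref{lem:op} to each factor in turn, which costs two derivatives and one degree of growth per factor. This verifies the growth conditions of Lemma~\ref{lem:interp} for $\phi$ if $[f]_{4,1}<\infty$, and for $(\partial_s+\cA_s)\phi$ if $[f]_{6,0}<\infty$. With \eqref{eq:holder} it also gives
\[
 |\partial_se_m(s,f)|\le K|(\partial_s+\cA_s)\phi|_3\le K[f]_{4,1},\qquad
 |\partial^2_se_m(s,f)|\le K|(\partial_s+\cA_s)^2\phi|_3\le K[f]_{6,0}.
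\]
By Taylor's formula in $s$, it remains to compute at $s=0$, where the two arguments $Y_0$ and $Y_s$ coincide.

For $m=0$ we have $\phi=(B(z)-B(y))\cdot\nabla f(z)+\beta\Delta f(z)$, so $e_0(0,f)=\beta\,\bE\Delta f(\xi)$. For $m\ge1$,
\[
 \phi=(B(z)-B(y))\cdot\nabla f(z)-\frac{\sigma^2}4s\,\cG f,
\]
so $e_m(0,f)=0$. Moreover, at $s=0$ and $y=z$,
\[
 \partial_s\phi=\frac{\sigma^2}4\nabla_y\cdot\nabla_z\phi=-\frac{\sigma^2}4\cG f,\qquad
 \Big(B(y)\cdot\nabla_z+\frac{\sigma^2}2\Delta_z\Big)\phi=\sum_i(\cL B_i)\,\partial_if+\sigma^2\cG f .
\]
These three terms add up to $2\Lambda f$. Hence $\partial_se_m(0,f)=2\,\bE\Lambda f(X^h_{t_m})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We bound expectations by \eqref{eq:holder} and Proposition~\ref{prop:mom} without further comment.

\medskip\noindent
\textit{Part 1: A first order bound.}
Insert \eqref{eq:step1} in \eqref{eq:identity} and use Lemma~\ref{lem:decay}. For every $M\ge1$ and every $f$ with $[f]_{4,1}<\infty$,
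\begin{equation}\label{eq:first}
 |\cE_M(f)|\le K[f]_{4,1}\Big(h+h\int_0^Te^{-\kappa(T-t)}\dd t\Big)\le Kh\,[f]_{4,1}.
\end{equation}

\noindent
\textit{Part 2: The expansion \eqref{eq:main1}.}
For $0\le m<M$ put $\varepsilon_m=e^{-\kappa(T-t_m)}$ and $\ell_m=\bE\Lambda u_{t_m}(X_{t_m})$. Note that $h\sum_m\varepsilon_m\le1/\kappa$. Let $t,t'\in[t_m,t_{m+1}]$. By \eqref{eq:kolm} we have $u_t-u_{t_m}=-\int_{t_m}^t\cL u_\tau\,\dd\tau$, so Lemmas~\ref{lem:decay} and~\ref{lem:op} give
\begin{equation}\label{eq:u}
 [u_t]_{6,0}+[\Lambda u_t]_{4,1}\le K\varepsilon_m,\qquad [u_t-u_{t_m}]_{4,1}\le Kh\varepsilon_m .
\end{equation}
It\^o's formula and Lemma~\ref{lem:op} then yield
\begin{equation}\label{eq:freeze}
 \bE\Lambda u_t(X_{t'})-\ell_m
 =\bE\Lambda(u_t-u_{t_m})(X_{t'})+\int_{t_m}^{t'}\bE\,\cL\Lambda u_{t_m}(X_\tau)\,\dd\tau=\cO(h\varepsilon_m).
\end{equation}
For $m\ge1$ and $t=t_m+s$, we use in turn \eqref{eq:step2}, then \eqref{eq:first} at time $t_m$ with $f=\Lambda u_t$, and then \eqref{eq:freeze}:
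\begin{align*}
 e_m(s,u_t)&=2s\,\bE\Lambda u_t(X^h_{t_m})+\cO(h^2\varepsilon_m)\\
 &=2s\,\bE\Lambda u_t(X_{t_m})+\cO(h^2\varepsilon_m)
 =2s\,\ell_m+\cO(h^2\varepsilon_m).
\end{align*}
For $m=0$, \eqref{eq:step1} and \eqref{eq:u} give $e_0(s,u_s)=D(T)+\cO(h)$. Now use \eqref{eq:identity} for the error, and \eqref{eq:freeze} with $t'=t$ for $C_0$:
\[
 \cE_M(g)=hD(T)+h^2\sum_{m=1}^{M-1}\ell_m+\cO(h^2),\qquad
 C_0(T)=h\sum_{m=0}^{M-1}\ell_m+\cO(h).
\]
Since $|\ell_0|\le K$, this proves \eqref{eq:main1}.

\medskip\noindent
\textit{Part 3: The decay estimates \eqref{eq:main2}.}
Lemma~\ref{lem:decay} gives $|D(T)|\le K[u_0]_{2,0}\le Ke^{-\kappa T}$.

Since $V$ is even, $B=-\nabla H$ for the strongly convex function
$H(x)=\sum_iU(x_i)+\frac1{2N}\sum_{i,j}V(x_i-x_j)$.
Let $\pi$ be the probability measure with density proportional to $e^{-2H/\sigma^2}$, which has Gaussian tails. If $\sigma=0$, let $\pi$ be the point mass at the minimizer of $H$. For every $C^1$ vector field $F$ that grows polynomially together with its derivatives,
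\begin{equation}\label{eq:ibp}
 \int\Big(B\cdot F+\frac{\sigma^2}2\operatorname{div}F\Big)\dd\pi=0 .
\end{equation}
This is integration by parts if $\sigma\ne0$, and is trivial if $\sigma=0$. Taking $F=\nabla P_tf$ with $f\in C_c^\infty$ and using \eqref{eq:kolm} shows that $\pi$ is invariant. Taking $F_j=\sum_i\partial_jB_i\,\partial_iu_t$ shows that $\int\Lambda u_t\,\dd\pi=0$.

Let $\zeta$ have law $\pi$. Proposition~\ref{prop:mom}, started from $\zeta$ and with $t\to\infty$, gives $\|\zeta\|\le K$. Fix $t\in[0,T]$ and put $f=P_t\Lambda u_t$. Then $\bE f(\zeta)=0$, and by Lemmas~\ref{lem:decay} and~\ref{lem:op},
\[
 [f]_{1,1}\le Ke^{-\kappa t}[\Lambda u_t]_{1,1}\le Ke^{-\kappa T}.
\]
Consequently
\[
 |\bE\Lambda u_t(X_t)|=|\bE f(\xi)-\bE f(\zeta)|
 \le\int_0^1\sum_i\big\|\partial_if\big(\zeta+\rho(\xi-\zeta)\big)\big\|_{L^3}\,\|\xi-\zeta\|\,\dd\rho
 \le Ke^{-\kappa T}.
\]
Integration over $t\in[0,T]$ proves the bound on $C_0(T)$. The last assertion of the theorem follows from $(1+T)e^{-\kappa T}\le Ke^{-\kappa T/2}$. \qed

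\section{Illustration: the first step cannot be neglected}\label{sec:example}

Take $\theta=0$, $U(x)=x^2/2$, $V=0$, $\sigma=\sqrt2$, i.i.d.\ standard normal $\xi^i$, and $g(x)=\frac1N\sum_i\cos x_i$. All hypotheses of \cite[Theorem~3.3]{CRSW} hold, with $\lambda=1$ and $K_V=1/7$. Since $\xi$ has law $\pi$, the IPS is stationary, and \eqref{eq:ibp} gives $C_0(T)=0$ for every $T$.

Each coordinate of $X^h_{t_m}$ is a centred Gaussian variable; call its variance $v_m$. For $m\ge1$ its covariance with the same coordinate of $\eta_m$ is $h/\sqrt2$. Hence
\[
 v_1=(1-h)^2+\frac h2,\qquad v_{m+1}=(1-h)^2v_m+h(1-h)+h\quad(m\ge1),
\]
so that $v_M=1-(\frac32h-h^2)(1-h)^{2M-2}$. For fixed $T>0$ and $h=T/M\to0$,
\[
 \cE_M(g)=e^{-1/2}-e^{-v_M/2}=-\tfrac34e^{-1/2-2T}\,h+\cO(h^2).
\]
Thus $|\cE_M(g)|\le|C_0(T)|h+Kh^{3/2}$ fails for small $h$, whatever the value of $K$. The coefficient agrees with Theorem~\ref{thm:main}, since here
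\[
 D(T)=\tfrac34e^{-2T}\,\bE\Delta g(X_T)=-\tfrac34e^{-1/2-2T}.
\]
The term is lost in the expansion \cite[Lemma~3.2]{CRSW}, quoted from \cite[(3.17)]{LMT}. That expansion uses the splitting of $X^h_{t_m}$ into $\frac\sigma2\eta_m$, with $\eta_m\sim\mathcal N(0,hI)$, and an independent part. This splitting is available only for $m\ge1$.

\appendix
\section{Proof of Proposition~\ref{prop:mom}}\label{app}

Let $\Phi(x)=x+hB(x)$. By \eqref{eq:B} and \eqref{eq:h}, the Jacobian of $\Phi$ has diagonal entries in $[0,1-\lambda h]$ and off-diagonal entries of size at most $hK_V/N$. The mean value theorem and Minkowski's inequality give, for random vectors $Y,Y'$,
\[
 \|\Phi(Y)-\Phi(Y')\|\le(1-\kappa h)\|Y-Y'\| .
\]
We remove the noise by the standard device of subtracting a linear process. Let $Z_0=0$ and $Z_{m+1}=(1-h)Z_m+\frac\sigma2(\eta_m+\eta_{m+1})$. Each coordinate of $Z_m$ is a sum of two centred Gaussian variables of variance at most $\frac34\sigma^2h\sum_{k\ge0}(1-h)^{2k}\le\sigma^2$. Hence $\|Z_m\|+\|B(Z_m)\|\le K$. From
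\[
 X^h_{t_{m+1}}-Z_{m+1}=\Phi(X^h_{t_m})-\Phi(Z_m)+h\big(B(Z_m)+Z_m\big)
\]
we get $\|X^h_{t_{m+1}}-Z_{m+1}\|\le(1-\kappa h)\|X^h_{t_m}-Z_m\|+Kh$. Iterating proves the first bound.

For the second bound, fix $N$ and $t>0$, and take $\theta=0$ and $h=t/M$. For $m\ge1$,
\[
 X^h_{t_m}=\xi+h\sum_{k<m}B(X^h_{t_k})+\frac\sigma2\big(W_{t_{m-1}}+W_{t_m}\big).
\]
Compare this with \eqref{eq:IPS}. Since $B$ is Lipschitz and the paths of $W$ and $X$ are uniformly continuous on $[0,t]$, the discrete Gronwall inequality gives $X^h_t\to X_t$ almost surely as $M\to\infty$. Fatou's lemma transfers the first bound to $X_t$. \qed

\end{document}
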